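# Algorithms MINDATA and MINQUERY: Optimal information bounds for two settings of learning from samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the main theorem on Kasprzik's meta-algorithm GENMODEL in both of its settings that involve samples. Let the canonical automaton of the target have $n$ states, and $\gamma$ transitions outside a spanning tree. For positive and negative data we give a polynomial-time learner with characteristic sets of $(\frac12+o(1))\gamma\log_2 n+O(n\log\log n)$ strings, and we show that the leading term cannot be lowered even with unlimited time. Over $k\ge2$ letters the optimum is thus $(\frac12+o(1))(k-1)n\log_2 n$, whereas the classical bound is $O(kn^2)$. For membership queries and a representative sample with $N$ prefixes we reduce the number of queries from $O(knN)$ to $3nN$, which is optimal up to a constant factor.

**Key words:** Regular languages, exact learning, characteristic sets, membership queries

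## 1 Introduction

In grammatical inference a learner reconstructs a language from examples or from answers to queries. Once a setting is known to permit efficient learning, the next question is how much information the learner needs.

Kasprzik [1] treats three settings for regular languages with one algorithm, GENMODEL: membership and equivalence queries [2], membership queries (MQs) and positive data [3, 4], and positive and negative data [5, 6]. Her Theorem 1 states that GENMODEL finds a target with $n$ states within $2n-1$ executions of its main loop. It does not bound the number of examples or MQs. For positive and negative data, the best published bounds we know for polynomial-time learners are quadratic, namely $O(kn^2)$ strings over $k$ letters [5–7]. For MQs and a positive sample with $N$ prefixes, the best we know is $O(knN)$ queries [3].

We give optimal bounds for these two settings. Our main result (Theorem 1) concerns positive and negative data, where we reach the optimum, including its leading constant, in polynomial time. The second result (Theorem 2) removes the alphabet size from the number of MQs. Neither learner is told $n$. Section 4 contains the matching lower bounds. We make no new claim about equivalence queries.

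## 2 Preliminaries

Let $\Sigma$ be an ordered alphabet of $k$ letters. We write $u\preceq w$ if $u$ is a prefix of $w$, and $Pref(X)$ for the set of prefixes of strings in $X$. Logarithms are binary. Languages and automata are identified with their 0/1-valued membership functions.

The target $L$ is a non-empty regular language; the empty one is returned when no positive string has been seen. Its canonical DFA $\mathcal A_L$ is taken without a failure state. It has $n$ states and $\tau$ transitions, and we set
$$\gamma:=\tau-n+1\le(k-1)n+1 .$$

A *sample* of $L$ is a pair $X=(X_+,X_-)$ of finite sets $X_+\subseteq L$ and $X_-\subseteq\Sigma^*\setminus L$. Its size $\|X\|$ is the number of its strings plus their total length.

**Definition 1.** *$X_+$ is* representative *for $L$ if every transition of $\mathcal A_L$ is used by some string of $X_+$.*

For positive and negative data, [1] assumes that $X_+$ is representative and that any two states are separated by a suffix of a string in $X_-$. As printed, these conditions do not determine $L$, even if $n$ is given. The sample $(\{abab\},\{ab\})$ meets them both for the strings with an even number of $a$'s and for those with an even number of $b$'s, and both languages have $n=2$. We therefore use the standard condition [5, 8].

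**Definition 2.** *A finite set $W\subseteq\Sigma^*$ is* characteristic *for $L$ and a learner if the learner returns an automaton accepting $L$ on every sample of $L$ that contains all strings of $W$.*

We need the same notion for subprocedures.

**Definition 3.** *A procedure call returns a result* at cost $c$ *if there is a set of at most $c$ strings such that the call returns this result on every sample of $L$ containing them.*

Costs add up along a run, also when later calls depend on earlier results, since we may take the union of the sets.

Our observation table has one column for every context. Let $e_1=\varepsilon<e_2<\dots$ list $\Sigma^*$ in length-lexicographic order, and put
$$row(s):=L(se_1)L(se_2)\cdots .$$
The strings of $Pref(L)$ have exactly $n$ different rows, the *rows of $L$*. For a bit string $z$, let $c(z)$ be the number of rows of $L$ that begin with $z$. We call $z$ a *branching point* if $c(z0),c(z1)\ge1$. There are $n-1$ branching points.

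**Definition 4.** *For a bit string $x$ and $a\in\Sigma$, the* projection *$x^a$ consists of the bits $x_i$ for which $e_i$ begins with $a$, in their original order.*

Since $e<e'$ iff $ae<ae'$, the relation $x\preceq row(s)$ implies $x^a\preceq row(sa)$.

## 3 Algorithms for two learning settings

### 3.1 Algorithm MINDATA

Fix a rational $0<\eta\le1$; it will be varied only in the proof of Theorem 1. MINDATA fills its table by means of two procedures, which are constructed in the Appendix. The constants $K$ and $R\ge1/\eta$ are computable from $\eta$.

**Lemma 1.** *There is a procedure* READ *that returns the labels of a given list of strings at cost $(1+\eta)m+K$, where $m$ is the number of occurrences of the less frequent label.*

**Lemma 2.** *Let $C$ be a finite non-empty set of pairwise $\preceq$-incomparable bit strings with positive rational weights $\mu$. Let $y$ be the longest prefix of $row(s)$ that is a prefix of a member of $C$, and let $C_y$ be the set of members beginning with $y$. There is a procedure* MATCH$(s,C)$ *that returns $y$ at cost*
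$$(\tfrac12+\eta)\log\frac{\mu(C)}{\mu(C_y)}+2R .$$

The learner keeps a set $S=\text{RED}\cup\text{BLUE}$ with the following invariants.

- $S\subseteq Pref(L)$, $\varepsilon\in\text{RED}$, and every other element of $S$ has the form $ra$ with $r\in\text{RED}$ and $a\in\Sigma$.
- Each $r\in\text{RED}$ has a non-empty bit string $leaf(r)\preceq row(r)$. These strings are pairwise incomparable, so they are the leaves of the tree $T$ formed by their prefixes.
- Each $s\in S$ has a class $cl(s)\in\text{RED}$ with $leaf(cl(s))\preceq row(s)$. It is assigned when $s$ is inserted.

To *promote $s$ with leaf $x$* is to move $s$ to RED and set $leaf(s):=x$, $cl(s):=s$ and $x_s:=x$. The leaf may grow later, but $x_s$ stays fixed. The string $ra$ *inherits* the prefix $inh(ra):=(x_r)^a$ of its row.

The hypothesis $H$ has the states RED and the start state $\varepsilon$. A state $r$ is accepting iff $leaf(r)$ begins with 1. There is a transition $(r,a)\mapsto cl(ra)$ for each $ra\in S$, and strings without a run are rejected. On input $s\in S$, the automaton $H$ reaches $cl(s)$.

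An *error* is a pair $(e,s)$ with $s\in S$ and $H(se)\ne L(se)$. The sample *shows* it if it contains $se$. Errors are ordered first by $e$, then with RED before BLUE, and then by $s$. The least error is found at cost 1, and the absence of errors is established at cost 0.

The main body is as follows.

```
INIT; CLOSURE;
while X shows an error
    (e,s) := the least error shown by X;
    SPLIT(e,s); CLOSURE;
return H.

procedure INIT
    look up the label b of ε; promote ε with leaf b.

procedure CLOSURE
    while X shows an error and the least one, (e,s), has s ∈ RED
        a := the first letter of e;
        add sa to BLUE; SIFT(sa).

procedure SPLIT(e,s)
    r := cl(s); z := the bits H(re') for e' < e; b := H(re);
    Z := {s' ∈ BLUE \ {s} | cl(s') = r};
    leaf(r) := zb; promote s with leaf z(1−b);
    for s' ∈ Z with |inh(s')| > |z| take L(s'e) from inh(s');
    obtain L(s'e) for all other s' ∈ Z by one call of READ;
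    for s' ∈ Z with L(s'e) ≠ b set cl(s') := s.
```

SIFT locates a new row in $T$, guided by the rows sifted earlier. Every node $z$ with two children in $T$ has counters $i_0,i_1$, initially 0. Let
$$q_b:=\frac{i_b+1}{i_0+i_1+2},\qquad\theta:=2^{-4R}.$$
The edge from $z$ to $zb$ is *faint* if $q_b<\theta$. In that case the other edge at $z$ has weight 1. If neither edge is faint, their weights are $q_0$ and $q_1$. The edge to an only child has weight 1.

```
procedure SIFT(s)
    x := inh(s);
    while x is an inner node of T
        C := the leaves reachable from x without faint edges,
             each weighted by the product of the edge weights from x;
        y := MATCH(s,C);
        if y ∈ C  x := y
        else x := yb, for the bit b such that no member of C begins with yb;
    increase i_b at each node z with two children, inh(s) ⪯ z and zb ⪯ x;
    if leaf(r) ⪯ x for some r ∈ RED  cl(s) := r
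    else promote s, with the shortest prefix of x not in T as its leaf.
```

In Lemmas 3–5 we consider the run in which every call and every search for the least error gives its correct result. The cost of this run bounds the size of a characteristic set.

**Lemma 3.** *The invariants are preserved. There are at most $\tau$ calls of* SIFT *and at most $n-1$ calls of* SPLIT, *and the output is $\mathcal A_L$.*

*Proof.* Let $(e,s)$ be the least error. Then $e\neq\varepsilon$, because the first bit of $leaf(cl(s))$ is $L(s)$. Write $e=ae'$.

Suppose that $s\in\text{RED}$. Then $sa\notin S$, as otherwise $(e',sa)$ would be a smaller error. Hence $H(se)=0$ and $se\in L$, so $sa\in Pref(L)$. Throughout SIFT$(sa)$ we have $x\preceq row(sa)$, and $x$ grows in each iteration. In the end, $x$ either extends a leaf or leaves $T$ at an inner node. In the second case the new leaf is incomparable with the old ones.

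Suppose that $s\in\text{BLUE}$, and let $r=cl(s)$. There is no error with a context smaller than $e$, so $z$ is a prefix of the row of every string of class $r$. As $(e,r)$ is not an error either, $row(r)$ begins with $zb$ and $row(s)$ begins with $z(1-b)$. The old leaf of $r$ is a prefix of both rows, hence of $z$. Thus SPLIT preserves the invariants.

The RED strings have different rows. So $|\text{RED}|\le n$, and different strings $ra\in S$ correspond to different transitions of $\mathcal A_L$. This bounds the numbers of calls. The final $H$ has no error, so it accepts $L$, and it has at most $n$ states. □

In particular, at the end $S\setminus\{\varepsilon\}$ consists of all $ra\in Pref(L)$ with $r\in\text{RED}$, and $|\text{BLUE}|=\gamma$.

We now distribute the cost over the branching points. Let $B:=8R/\theta$. For integers $t_0,t_1\ge0$ with sum $t$, put
$$Ent(t_0,t_1):=\sum_b t_b\log\frac t{t_b},\qquad F(t_0,t_1):=\min\{Ent(t_0,t_1),\,B\min(t_0,t_1)\},$$
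where terms with $t_b=0$ vanish. Note that $F(t_0,t_1)\ge2\min(t_0,t_1)$.

Let $t_0(z),t_1(z)$ be the final counters at $z$. Let $u_b(z)$ be the number of strings with label $b$ passed to READ by a SPLIT at $z$, or 0 if there is no such SPLIT. Summing over the branching points, set
$$\Lambda:=\sum_z\big(F(t_0(z),t_1(z))+F(u_0(z),u_1(z))\big).$$

**Lemma 4.** *The run costs at most $(\frac12+\eta)(1+\eta)\Lambda+O_\eta(\tau+n)$.*

*Proof.* INIT and the errors cost $O(\tau+n)$. By Lemma 1, a SPLIT at $z$ costs at most $\frac12(1+\eta)F(u_0(z),u_1(z))+K$.

Whenever SIFT increases $i_b$ at $z$, we charge $z$ according to the counters before the increase. The charge is $4R$ if the edge to $zb$ is faint, 0 if the other edge is faint, and $\log(1/q_b)$ otherwise. It never exceeds $\min\{4R,\log(1/q_b)\}$.

In a call of MATCH, the ratio $\mu(C_y)/\mu(C)$ is the product of the edge weights from $x$ to $y$. Within one SIFT, every call of MATCH but the last is followed by a faint edge. By Lemma 2, a SIFT therefore costs at most $2R$ plus $\frac12+\eta$ times its charges.

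Let $\Gamma$ be the total charge of $z$, and write $t_b=t_b(z)$, $t=t_0+t_1$ and $m=\min(t_0,t_1)$. It remains to show that $\Gamma\le(1+\eta)F(t_0,t_1)+O_\eta(1)$.

Say $t_0=m$. An increase of $i_1$ is charged only if $q_0\ge\theta$, which requires $i_0+i_1+2\le(m+1)/\theta$. So there are at most $m+(m+1)/\theta$ non-zero charges, and $\Gamma\le B(m+1)$. This settles the case $F=Bm$.

Otherwise $F=Ent<Bm$. Then $m\geq1$ and $m\log(t/m)<Bm$, so $t+1\le2^Bm$. The product of the values $q_b$ used at $z$ is $t_0!\,t_1!/(t+1)!$. Hence
$$\Gamma\le\log\binom t{t_0}+\log(t+1)\le F+B+\log m .$$
Since $F\ge2m$, we have $\log m\le\eta F+O_\eta(1)$. □

The next lemma shows that the inherited prefixes pay for the transitions of the spanning tree, although the learner does not know in advance which transitions these are.

**Lemma 5.** *$\Lambda\le(1+\eta)\gamma\log n+B(\tau+3n)$. This remains true if the strings counted at each branching point are divided into more groups, with one term $F$ per group.*

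*Proof.* We assign lengths to the two edges at each branching point $z$. Write $c_b=c(zb)$ and $m=\min(c_0,c_1)$.

- If $Ent(c_0,c_1)<Bm$, let $\ell(zb):=\log(c(z)/c_b)$ for both $b$.
- Otherwise give length $B$ to an edge with $c_b=m$ and length 0 to the other edge.

All remaining edges have length 0. Every length is at most $B$. Using Gibbs' inequality in the first case, we obtain
$$F(t_0,t_1)\le t_0\ell(z0)+t_1\ell(z1)\quad\text{for all }t_0,t_1,\tag{1}$$
with equality for $(t_0,t_1)=(c_0,c_1)$.

In the second case $Bm\le Ent(c_0,c_1)\le m(\log(c(z)/m)+2)$. So in both cases
$$\ell(zb)\le\frac B{B-2}\log\frac{c(z)}{c(zb)}\le(1+\eta)\log\frac{c(z)}{c(zb)} .$$
Let $len(x)$ be the sum of the lengths along a finite or infinite bit string $x$. By telescoping, every row of $L$ has $len\le(1+\eta)\log n$.

A string $s$ is counted only at edges of $row(s)$ below $inh(s)$. It is counted at most once at each of them, since SIFT counts it above the leaf it reaches and each later SPLIT counts it at or below its current leaf. By (1), for any grouping,
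$$\Lambda\le\sum_{s\in S\setminus\{\varepsilon\}}\big(len(row(s))-len(inh(s))\big).$$
Here and below we use the final sets. The rows of the $\gamma$ BLUE strings contribute at most $(1+\eta)\gamma\log n$. It thus suffices to prove
$$\sum_{r\in\text{RED}}len(row(r))\le\sum_{s\in S\setminus\{\varepsilon\}}len(inh(s))+B(\tau+3n).\tag{2}$$

By the equality case of (1), the left side is $\sum_zF_z$, where $F_z:=F(c(z0),c(z1))$. The empty $z$ contributes at most $Bn$. For any other $z$, let $a$ be the first letter of $e_{|z|+1}$, so that $(zb)^a=z^ab$.

*Case 1: $z^a$ contains no 1.* We use $F_z\le B\,c(z1)$. If $r\in\text{RED}$ and $z1\preceq row(r)$, then $ra\in S$, and $z^a1$ is the prefix of $row(ra)$ up to its first 1. So $ra$ determines $z$. These branching points therefore contribute at most $B\tau$ together.

*Case 2: $z^a$ contains a 1.* Then $ra\in S$ for every $r\in\text{RED}$ with $z\preceq row(r)$, and $z^a$ is itself a branching point. The string $x_r$ is never a prefix of the row of a string promoted before $r$. Hence, among the $c(zb)$ RED strings whose rows begin with $zb$, all but possibly the first satisfy $zb\preceq x_r$. For each of those, $\ell(z^ab)$ is a summand of $len(inh(ra))$, and different $z$ use different summands. By (1) at $z^a$, the summands used by $z$ add up to at least
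$$\sum_b(c(zb)-1)\,\ell(z^ab)\ge F_z-2B .$$

There are fewer than $n$ branching points, so (2) follows. □

**Theorem 1.** *There is a deterministic learner that runs in time polynomial in $k+\|X\|$, always returns a DFA consistent with $X$, and has for every $L$ a characteristic set of at most*
$$\left(\tfrac12+o(1)\right)\gamma\log n+O(n\log\log n)$$
*strings. The bound holds for $n\to\infty$, uniformly in $k$ and $\gamma$. The strings have length at most $3n$ and can be computed from $\mathcal A_L$ in polynomial time. On every sample of $L$ containing them, the learner returns $\mathcal A_L$ after at most $n-1$ executions of its main loop.*

*Proof.* *Size.* For fixed $\eta$, Lemmas 3–5 give a characteristic set of size
$$(\tfrac12+\eta)(1+\eta)^2\gamma\log n+O_\eta(\tau+n).$$

To obtain a single learner we decrease $\eta$ during the run. Level $j$ uses $\eta=1/j$. Let $K_j$ be a computable bound on all constants of that level, including $B$ and the factor by which $\eta$ affects the running time. The learner starts at level 1. Between calls of SIFT and SPLIT, it passes from level $j$ to level $j+1$ as soon as $|\text{RED}|$ steps suffice to compute the new constants and
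$$K_1+\dots+K_{j+1}\le\log\log|\text{RED}| .$$
It then resets all counters.

Fix $j_0$. Below level $j_0$, the size of RED is bounded in terms of $j_0$. So each SIFT at those levels costs $O_{j_0}(1)$, and there are $O_{j_0}(1)$ calls of SPLIT, each of cost $O_{j_0}(\tau+1)$.

We apply Lemma 4 to each of the other levels separately. As $F$ is non-decreasing in $B$, Lemma 5 with the largest $B$ used by these levels bounds their terms $F$ jointly. The total cost is at most
$$(\tfrac12+O(1/j_0))\gamma\log n+O_{j_0}(\tau+n)+O((\tau+n)\log\log n).$$
This holds for every $j_0$, and $\tau<\gamma+n$. The stated bound follows.

*Lengths.* Two inequivalent states of a total DFA with $p$ states are separated by a string of length at most $p-2$ [9]. The last context of a leaf is $\varepsilon$ or the least string separating two states of $\mathcal A_L$, so its length is below $n$. READ and MATCH use no longer contexts. The context of a least error has length below $2n$, as we see by joining $H$ and $\mathcal A_L$ with a common failure state. Finally, the strings of $S$ have length at most $n$.

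*Time.* Nodes of $T$ may be exponentially long bit strings. We store only the leaves and the nodes with two children, and we store them implicitly. A leaf made by INIT or SPLIT is a prefix of a row of $H$, with its last bit possibly flipped. A leaf made by SIFT is a prefix of an older leaf with its last bit flipped. So every node is described by its last context, a DFA with at most $n$ states, and at most $n$ exceptional contexts.

The contexts at which a node has a 1 thus form a language with a DFA of polynomial size. Projections are left quotients of these languages, and the first difference of two nodes is found in a product automaton. Apart from these operations, the procedures only evaluate bits, scan the sample, calculate with rationals of polynomial length, and perform searches whose size depends on $\eta$ alone. The characteristic set is obtained by carrying out the same run with access to $\mathcal A_L$.

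If $X$ contains the characteristic set, then $S\subseteq Pref(X_+)$, so $n$ and $\tau$ are at most $\|X\|$. The run then takes at most $p(k+\|X\|)$ steps, for a fixed polynomial $p$. On an arbitrary sample we stop after that many steps. If the run is unfinished, meets an undefined step, or ends inconsistently with $X$, we return the prefix automaton of $X_+$. □

### 3.2 Algorithm MINQUERY

Now the learner receives a representative $X_+$ and may ask MQs. If $X_+=\emptyset$, then $L\subseteq\{\varepsilon\}$ and one query suffices. Otherwise let $P:=Pref(X_+)$ and $N:=|P|$.

The learner keeps a partition of $P$ into blocks. To *split* a block $Z$ by $e$ is to query $pe$ for all $p\in Z$ and divide $Z$ according to the answers. Thus any two blocks are separated by a known context.

For a block $Z$, let $Z_a:=\{p\in Z\mid pa\in P\}$ and $A_Z:=\{a\mid Z_a\neq\emptyset\}$. For each $a\in A_Z$, choose a string $g_a$ beginning with $a$ such that $pg_a\in X_+$ for some $p\in Z$.

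```
split P by ε;
repeat
    if pa and p'a lie in different blocks for some Z, a and p,p' ∈ Z_a
        split Z by ae, where e separates those blocks
    else
        for each block Z with A_Z ≠ ∅
            choose b ∈ A_Z with |Z_b| minimal;
            query p g_b for all p ∈ Z;
            query p g_a for all p ∈ Z_b and a ∈ A_Z;
        if one of these strings p g is not in L, split the block of p by g;
until no block was split;
return the prefix automaton of X+ with the states in each block merged,
    a block being accepting iff its strings are in L.
```

Only the strings followed by the rarest letter of their block are tested against all its letters. This is what makes the bound independent of $k$.

**Theorem 2.** *MINQUERY returns $\mathcal A_L$ in polynomial time, after at most $n$ loop executions and at most $3nN$ MQs.*

*Proof.* Strings that reach the same state of $\mathcal A_L$ are never separated, so there are at most $n$ blocks. Every split inside the loop is proper, so there are at most $n$ executions.

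We have $|Z_b||A_Z|\le\sum_a|Z_a|$ and $\sum_Z\sum_a|Z_a|=N-1$. Hence the tests of one execution take at most $2N$ queries. There are at most $n$ splits, including the first, and each takes at most $N$ queries.

The output $H$ is deterministic, since the first condition fails at the end. Each state $q$ of $\mathcal A_L$ is reached by some string of $P$; let $h(q)$ be the block containing all such strings. The map $h$ preserves the start state and acceptance. As $X_+$ is representative, it also maps transitions to transitions.

Conversely, suppose that $Z=h(q)$ has an $a$-transition, and let $b$ be the letter chosen for $Z$. Take $p\in Z$ reaching $q$. Since $pg_b\in L$, the state $q$ has a $b$-transition. The sample uses this transition, so some $p'\in Z_b$ reaches $q$. Then $p'g_a\in L$, and $q$ has an $a$-transition. Thus $H$ accepts $L$, and it has at most $n$ states. □

### 3.3 The relationship of the two algorithms to GENMODEL and other earlier work

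Like GENMODEL, MINDATA refines a set of pairwise distinguished RED strings. Its tree is a discrimination tree in the sense of Kearns and Vazirani [10], with the contexts in a fixed order. The estimates $q_b$ are Laplace's rule of succession. The characteristic sets of Gold [5] and of RPNI [6] compare transitions with states pair by pair, which accounts for their quadratic size.

Learning from least counterexamples goes back to Ibarra and Jiang [11]. Birkendorf, Böker and Simon [7] use fewer than $kn^2$ of them in polynomial time. They reach $(1+o(1))kn\log n$ for leveled automata, and for all automata if time is unrestricted. Such counterexamples form a characteristic set, by the simulation idea of Goldman and Mathias [12]. Section 4 shows that this route cannot yield the factor $\frac12$.

The idea that one example can convey two bits is taken from Kirkpatrick, Simon and Zilles [13], who teach every subset of an $m$-element set with $\lceil m/2\rceil$ examples. Condition (i) of Lemma 6 is the non-clashing condition that they study, and its decoding rule is theirs. The restriction of (i) to bit strings differing in one position is a hat-guessing problem of the kind treated by Feige [14]. The use of Ramsey's theorem in A.2 is a finite form of the passage from spreadable to exchangeable sequences due to Ryll-Nardzewski [15].

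MINQUERY repairs inconsistencies among the prefixes of the sample, as do Angluin's algorithm [3] and ALTEX [4]. Angluin needs only a sample that reaches every state, and examines all $k$ extensions of each of its strings. We use the coverage of the transitions to avoid this.

## 4 Can we do with even less? Lower bounds

Part (a) below combines a shattering construction in the style of Ishigami and Tani [16] with the degree argument of [13]. Part (b) is an adversary argument in the style of [3].

**Theorem 3.** *The following hold for deterministic learners with unlimited running time.*

*(a) Let $k\ge2$ and $1\le\gamma\le(k-1)n+1$. For every learner there is a language with at most $n$ states and at most $\gamma$ transitions outside a spanning tree whose characteristic sets all have at least $(\frac12-o(1))\gamma\log n$ strings.*

*(b) Let $1\le t\le m\le2^t$. There is a set $X_+\subseteq\{a,b\}^*$ with $N=2^{t+1}+2m+5$ prefixes such that every learner needs $m2^t-1=\Omega(nN)$ MQs for some language with at most $n=t+m+3$ states for which $X_+$ is representative.*

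*Proof.* (a) Let $n$ be large, $d:=\lfloor\log n-\log\log n\rfloor$ and $t:=n-2^{d+1}=(1-o(1))n$. Let $V$ consist of the first $t$ strings of $\Sigma^*$. The set $V\Sigma\setminus V$ has $(k-1)t+1$ pairwise incomparable elements. Choose a subset $U$ of it with
$$|U|=\min\{\gamma,(k-1)t+1\}\ge\gamma t/n .$$
Fix a letter $a$, let $D:=\{ua^j\mid u\in U,\ 0\le j<d\}$, and put $L_Y:=Y\cup Ua^d$ for $Y\subseteq D$.

A non-empty residual of $L_Y$ belongs to a string of $V$ or is a subset of $\{\varepsilon,a,\dots,a^d\}$. So $L_Y$ has at most $n$ states. The number of transitions outside a spanning tree is $1+\sum_q(\mathrm{outdeg}(q)-1)$. The prefix automaton of $L_Y$ has $|U|$ leaves, so the sum over its inner nodes is $|U|-1$. Minimization preserves outdegrees and merges the leaves into one state. The number in question is therefore at most $|U|-1<\gamma$.

If $Y$ and $Y'$ differ only in $w$, then $w$ lies in the characteristic set of $L_Y$ or in that of $L_{Y'}$. Otherwise the union of the two sets would give a sample of both languages, on which the learner would have to return both. Counting these pairs shows that the average size of the sets is at least $|D|/2=(\frac12-o(1))\gamma\log n$.

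(b) Let $\Sigma=\{a,b\}$. For each $w=ya^j$ with $y\in\Sigma^t$ and $1\le j\le m$, let $L_w:=\Sigma^*\setminus\{a^{m+1},bw\}$. Every state of its canonical automaton is reached by some $a^i$ with $0\le i\le m+2$, or by $by'$ for a proper prefix $y'$ of $y$. So there are at most $t+m+3$ states, and
$$X_+:=b\Sigma^t\cup\{a^ib\mid1\le i\le m+2\}\cup\{a^{m+3}\}$$
is a representative subset of every $L_w$. Answer all queries according to $\Sigma^*\setminus\{a^{m+1}\}$. Each answer excludes at most one of the $m2^t$ languages. □

The family in (a) also shows why the usual methods lose at least a factor of 2. Suppose that a learner returns the first consistent language in a fixed order. Then the last of the $L_Y$ in that order needs all of $D$. Suppose instead that it proceeds from least counterexamples. An adversary can then fix the labels of $D$ in increasing order, each against the current hypothesis, and force $|D|$ counterexamples. In both cases $(1-o(1))\gamma\log n$ examples are used.

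## 5 Conclusion

For regular languages with at most $n$ states over $k\ge2$ letters, the least possible worst-case size of a characteristic set is
$$\left(\tfrac12+o(1)\right)(k-1)\,n\log n ,$$
and a polynomial-time learner attains it without knowing $n$. For sparser automata, $(k-1)n$ is replaced by $\gamma$, whatever the alphabet, provided that $\gamma\log n$ dominates $n\log\log n$. With MQs and a representative sample, $3nN$ queries suffice, and this is of optimal order in the range of Theorem 3(b).

Theorem 1 is an asymptotic statement: the constant $R$ comes from Ramsey's theorem and is far too large for practical use. We leave open the true size of the second-order term, as well as the extension of both results to trees.

## A Appendix

### A.1 The procedure READ

For a bit string $v$, let $m(v)$ be the number of occurrences of its less frequent bit.

**Lemma 6.** *Let $h\ge1$ be an integer and $M=h^3$. There are computable sets $U(v)\subseteq\{1,\dots,M\}$ for $v\in\{0,1\}^M$ such that*

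*(i) any two distinct $v,v'$ differ at a position in $U(v)\cup U(v')$, and*

*(ii) $|U(v)|\le m(v)+3h^2$.*

*Proof.* View $v$ as a walk with heights $y_0=0$ and $y_i=y_{i-1}+2v_i-1$. Let
$$\Psi:=|\{(p,q)\mid0\le p<q\le M,\ y_q\ge y_p\}|,\qquad\varphi:=\lfloor\Psi/h^4\rfloor .$$
Since $\Psi\le M^2$, we have $0\le\varphi\le h^2$. Step $i$ *approaches* if $|y_i-\varphi|<|y_{i-1}-\varphi|$. It is a *departure* if $y_{i-1}=\varphi$. Let $U(v)$ consist of all approaching steps, the first $h^2$ departures and the last $h^2$ departures.

The number of approaching steps is
$$\tfrac12(M-|y_M-\varphi|+\varphi)\le\tfrac12(M-|y_M|)+\varphi=m(v)+\varphi ,$$
which proves (ii).

Suppose that $v\ne v'$ violate (i), and mark the quantities of $v'$ by primes. At positions where they differ, neither walk approaches. Let $i$ be the first such position, say with $v_i=1$ and $v'_i=0$. Then
$$\varphi\le y_{i-1}=y'_{i-1}\le\varphi' .$$

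If there were a first position $j$ with $v_j=0$ and $v'_j=1$, we would have $y_{j-1}>y'_{j-1}$ and also $y_{j-1}\le\varphi\le\varphi'\le y'_{j-1}$. So $v\ge v'$ in every position. Every pair counted in $\Psi'$ is then counted in $\Psi$. Hence $\varphi\ge\varphi'$, and so $\varphi=\varphi'=y_{i-1}$.

Step $i$ is thus a departure of $v$ outside $U(v)$. It has at least $h^2$ departures before it and at least $h^2$ after it. These give $h^4$ pairs $p<i\le q$ with $y_p=y_q=\varphi$. For each of them $y'_p=\varphi$ and $y'_q\le\varphi-2$. Therefore $\Psi\ge\Psi'+h^4$, which contradicts $\varphi=\varphi'$. □

To read a block of $M$ strings, we look for a label vector $v'$ that agrees with the sample and whose positions $U(v')$ all occur in the sample. If the sample contains the positions $U(v)$ of the true vector $v$, then $v$ qualifies. Any qualifying $v'$ agrees with $v$ on $U(v)\cup U(v')$, so it equals $v$ by (i). The cost is at most $m(v)+3h^2$.

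*Proof of Lemma 1.* Let $h:=\lceil6/\eta\rceil$ and $K:=M=h^3$. READ works through the list in phases. If fewer than $M$ strings remain, it looks them all up. Otherwise it reads a block of $M$ strings and picks a most frequent label $b$ of the block. It then reads further strings one by one, taking each label to be $b$ unless the sample says otherwise. The phase ends when both labels have occurred equally often in it, or when the list is exhausted.

In the second part of a phase, only strings labeled $1-b$ have a cost. So a phase that starts with a block and has label vector $v$ costs at most $m(v)+3h^2$. Every phase but the last is balanced, so $m(v)\ge h^3/2$ and $3h^2\le\eta\,m(v)$. The last phase costs at most $m(v)+h^3$. The values $m(v)$ add up to at most $m$. □

### A.2 The procedure MATCH

We use Ramsey's theorem [17] in the following form. For all $i,f,Q$ there is a computable number such that any set of at least that size, with its $i$-element subsets colored by $f$ colors, has a $Q$-element subset whose $i$-element subsets all have the same color.

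**Lemma 7.** *There are a computable integer $R\geq\max\{2,1/\eta\}$ and a procedure* NARROW *with the following property. Let $P$ be a set of between $R$ and $2R$ bit strings of equal length, with positive rational weights $\mu$, one of which is a prefix of $row(s)$. Then* NARROW *returns a proper subset $P'\subset P$ containing that prefix, at cost $(\frac12+\eta)\log(\mu(P)/\mu(P'))$.*

*Proof.* Choose $Q\ge3$ such that
$$2+(1+\eta)m+K\le(\tfrac12+\eta)\left(\log\binom Qm-1\right)\quad\text{for }1\le m\le Q/2.\tag{3}$$
This is possible. Since $\log\binom Qm\ge2m-\log(2m+1)$, inequality (3) holds for all $m$ beyond a bound independent of $Q$. For the remaining $m$ it holds once $Q$ is large, because $\binom Qm\ge Q$.

Normalize $\mu(P)=1$. Take the first position of difference for every pair of members of $P$. Regard these positions as 0/1-valued functions on $P$, and discard duplicates. They still separate $P$, so at least $\log R$ of them remain.

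For a set $J$ of positions, let $\nu(J)$ be the weight of the members that have a 1 at every position of $J$. Color $J$ by $\lfloor4^Q\nu(J)\rfloor$, and apply Ramsey's theorem successively for $|J|=1,\dots,Q$. If $R$ is large enough, this yields $Q$ positions among which $|\nu(J)-\nu(J')|\le4^{-Q}$ whenever $|J|=|J'|$. NARROW finds them by exhaustive search.

For $v\in\{0,1\}^Q$, let $P_v$ be the set of members with pattern $v$ on these positions. By inclusion and exclusion, $\mu(P_v)$ is a signed sum of at most $2^Q$ values $\nu(J)$. If $v$ and $v'$ have equally many ones, a permutation of the positions matches the terms of their sums. Hence $|\mu(P_v)-\mu(P_{v'})|\le2^{-Q}$, and
$$\mu(P_v)\le\binom Q{m(v)}^{-1}+2^{-Q}\le2\binom Q{m(v)}^{-1}.\tag{4}$$

NARROW tests whether the sample contains both a positive and a negative string among the $Q$ corresponding strings $se_i$. If not, it returns the members of $P$ that are constant on the $Q$ positions. If so, it obtains the true pattern $v$ by READ and returns $P_v$.

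If the true pattern is constant, the first outcome occurs at cost 0. The subset is proper because the positions are different functions on $P$. Otherwise the second outcome is obtained at cost $2+(1+\eta)m(v)+K$. By (3) and (4) this is within the bound, and $\mu(P_v)\le2/Q<1$. □

*Proof of Lemma 2.* Pad the members of $C$ with zeros to a common length. They remain distinct. Let $\hat y$ be the longest common prefix of $row(s)$ and a padded member. As the original members are incomparable, either $\hat y=y$, or $y\in C$ and $y\preceq\hat y$. In both cases $\hat y$ determines $y$, and the padded members beginning with $\hat y$ are those of $C_y$.

```
procedure MATCH(s,C)
    C' := the padded members of C;
    loop
        if |C'| < R  [P := C'; exit];
        j := the least length for which C' has at least R different prefixes;
        P := these prefixes, each weighted by its extensions in C';
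        if X contradicts every member of P as a prefix of row(s)  exit;
        C' := the members of C' with a prefix in NARROW(s,P);
    for each p ∈ P find the first position, if any, where X contradicts p;
    ŷ := the longest uncontradicted prefix of a member of P;
    return the string y determined by ŷ.
```

We always have $|P|\le2R$. Supply the examples required by the calls of NARROW. For each member of the final $P$, also supply the example at its first difference from $row(s)$, if there is one.

We check that $C_y\subseteq C'$ throughout. If the prefix of $row(s)$ of length $j$ lies in $P$, then no sample of $L$ triggers the second exit. Moreover $|\hat y|\ge j$, so NARROW keeps all of $C_y$. If that prefix is not in $P$, then $|\hat y|<j$, and the supplied examples trigger the second exit. After either exit, the last step therefore finds $\hat y$, at cost at most $2R$.

Each call of NARROW shrinks $C'$, so there are fewer than $|C|$ calls. By Lemma 7 their costs telescope to at most $(\frac12+\eta)\log(\mu(C)/\mu(C_y))$. The length $j$ and the positions used by NARROW are computed from pairwise first differences, as required in the proof of Theorem 1. □
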